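# Offset-free moving horizon estimation for detectable polytopic and analytically parameterized systems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for discrete-time Lipschitz systems on compact sets, with additive disturbances and unknown drifting parameters. For models that are polytopic, or more generally real analytic in the parameters, we construct a moving horizon estimator with fixed horizon and fixed storage that is robustly exponentially stable whenever any estimator is. Its cost must be minimized to within a fixed factor of the global minimum. The error bound has no offset and requires no persistent excitation.

For polytopes of linear time-invariant models, a second estimator is robustly asymptotically stable whenever any estimator is. It uses one global parameter minimization and one linear state update per sample. Here the origin must be interior to the state set and belong to a convex input set.

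Finally, analyticity cannot be weakened to smoothness at the same memory cost. Under exponential detectability, noise-free accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ bits in the analytic case, but $\Theta(\log^2(1/\epsilon))$ bits for an explicit $C^\infty$ system.

## 1 Introduction

A moving horizon estimator (MHE) fits a model to the latest measurements and summarizes the older ones in an arrival cost. For a known model, its robust stability is well understood in terms of incremental input/output-to-state stability, or i-IOSS (Müller, 2017; Allan et al., 2021; Knüfer and Müller, 2023; Schiller et al., 2023). Unknown parameters are harder to handle, because their estimation error need not contract when the data are uninformative.

Deniz et al. (2019) proposed a dual MHE for the state and the mixing parameters of a polytopic model. Their main theorem asserts robust asymptotic stability for i-IOSS systems. The bound obtained in its proof contains an offset due to parameter uncertainty, which is removed only by letting the number of dual iterations tend to infinity. Moreover, i-IOSS of the true system does not suffice for convergence, as Section 4.1 shows.

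The strongest later results that we know are the following.

- Schiller and Müller (2023) bound the state and parameter errors at all times. They obtain exponential stability when exciting windows recur with bounded gaps.
- Muntwiler et al. (2023a) assume only that some exponentially stable state estimator exists. They prove *practical* stability of an MHE, with an offset proportional to the error in the prior parameter. They also ask for a scheme that keeps this robustness while taking full advantage of excitation when it is present.
- Full information estimation has no offset (Muntwiler et al., 2023b), but its size grows without bound.

Our main contribution is to remove the offset with a fixed horizon and fixed storage, for Lipschitz systems with additive disturbances on compact sets.

1. For models analytic in the parameters, a robustly exponentially stable MHE exists if and only if any robustly exponentially stable estimator exists (Theorem 2). This covers polytopes with arbitrary Lipschitz nonlinear vertices. The parameters may drift, and they are estimated as well when the trajectory is exciting. The MHE cost must be minimized up to a fixed factor. For vertices affine in the state and a convex state set, a fixed number of convex programs suffices, either in prediction form or with a common output matrix (Corollary 1).
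2. For the linear polytopes of Deniz et al., with the origin interior to the state set and belonging to a convex input set, no exponential hypothesis is needed. A dual estimator with one pass per sample and a globally solved parameter step is robustly asymptotically stable whenever any estimator is (Theorem 3).
3. There is a smooth, exponentially detectable system for which no estimator can match the memory cost of the analytic case (Theorem 4).

The design uses several known ideas. Discounted costs and their comparison with a detectability inequality come from the MHE papers above, and adaptive arrival costs from Sánchez et al. (2017). Storing selected samples is the idea of concurrent learning (Chowdhary and Johnson, 2010). The dual estimator combines parity relations (Chow and Willsky, 1984) with a shared data matrix, as in Morse (1996). The new ingredients are a small-gain analysis of an arrival cost built from past state estimates, and a theorem that compresses this cost to boundedly many samples.

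Section 2 defines the problem and the estimators. Section 3 proves the compression and stability theorems. Section 4 gives examples, including the memory lower bound, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and use boldface for sequences. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Empty sums are zero. Constants implied by $O(\cdot)$ do not depend on the time, the priors or the trajectory. Those implied by $O_m(\cdot)$ may depend on $m$.

### 2.2 Problem statement

Consider
$$
x_{k+1}=f(x_k,u_k,\alpha_k)+w_k,\qquad y_k=h(x_k,u_k,\alpha_k)+v_k,\qquad \alpha_{k+1}=\alpha_k+\omega_k. \tag{1}
$$
The input $u_k$ is known. A *trajectory* is a finite or infinite solution with $x_k\in\mathcal X\subset\mathbb R^n$, $u_k\in\mathcal U$, $\alpha_k\in\mathcal A\subset\mathbb R^q$, $w_k\in\mathcal W$ and $v_k\in\mathcal V$.

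Throughout, these five sets are compact, $\mathcal W$ and $\mathcal V$ contain the closed ball of radius $\delta_0>0$ about the origin, and $g=(f,h)$ is $L$-Lipschitz on $\mathcal X\times\mathcal U\times\mathcal A$. Outputs lie in the compact set $\mathcal Y=h(\mathcal X\times\mathcal U\times\mathcal A)+\mathcal V$. Let $\Delta$ be the diameter of $\mathcal X\times\mathcal A$.

The model is *polytopic* if $\mathcal A$ is the unit simplex and
$$
g(x,u,a)=\sum_{i=1}^q a_i\,g_i(x,u). \tag{2}
$$

**Assumption 1.** We have $g(x,u,a)=\tilde g(\varphi(x,u),a)$, where $\varphi$ is a continuous map into a Euclidean space and $\tilde g$ is real analytic near $\varphi(\mathcal X\times\mathcal U)\times\mathcal A$.

Polytopic models satisfy this with $\varphi=(g_1,\dots,g_q)$.

Fix $\chi\in\{0,1\}$. An *estimator* is any sequence of maps producing $\hat x_k\in\mathbb R^n$ from priors $(\bar x_0,\bar\alpha_0)\in\mathcal X\times\mathcal A$ and the data $(u_j,y_j)$, $j\le k-1+\chi$. Thus $\chi=1$ is the filtering form of Deniz et al., and $\chi=0$ is the prediction form of Muntwiler et al.

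Put $e_0=(x_0-\bar x_0,\alpha_0-\bar\alpha_0)$, $d_j=(w_j,v_j,\omega_j)$, $\|\mathbf d\|_k=\max\{|d_0|,\dots,|d_{k-1}|,\chi|v_k|\}$, and
$$
D_k(\rho)=\rho^k|e_0|^2+\sum_{j<k}\rho^{k-1-j}|d_j|^2+\chi|v_k|^2. \tag{3}
$$

**Definition 1.** An estimator is *robustly asymptotically stable* (RAS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$
|x_k-\hat x_k|\le\beta(|e_0|,k)+\gamma(\|\mathbf d\|_k)
$$
for all priors, trajectories and times. It is *robustly exponentially stable* (RES) with rate $\rho\in(0,1)$ if instead $|x_k-\hat x_k|^2\le GD_k(\rho)$ for a constant $G$. Either property holds *for constant parameters* if it is required only when $\boldsymbol\omega=0$.

RES implies RAS, and it implies convergence when $d_k\to0$. The transient term has to include the initial parameter error, as the system $x^+=ax/2$, $y=0$ shows.

For a candidate state sequence $\mathbf z$ and a constant parameter $a$, define the residuals
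$$
r_j(z_j,z_{j+1},a)=(z_{j+1},y_j)-g(z_j,u_j,a)
$$
and the full information cost
$$
J_k^\lambda(\mathbf z,a)=\lambda^k\big(|z_0-\bar x_0|^2+|a-\bar\alpha_0|^2\big)+\sum_{j<k}\lambda^{k-1-j}|r_j(z_j,z_{j+1},a)|^2+\chi|y_k-h(z_k,u_k,a)|^2. \tag{4}
$$

**Definition 2.** The state is *exponentially detectable*, with constants $c\ge1$ and $\lambda\in(0,1)$, if
$$
|z_k-z_k'|^2\le c\big[J_k^\lambda(\mathbf z,a)+J_k^\lambda(\mathbf z',a')\big] \tag{5}
$$
for all $k$, all priors, all data in $\mathcal U\times\mathcal Y$, all $\mathbf z,\mathbf z'\in\mathcal X^{k+1}$ and all $a,a'\in\mathcal A$.

This is a version of the functional detectability of Muntwiler et al. (2023b). It does not require the parameter to be identifiable.

**The estimator.** Choose a horizon $N\ge1$, a discount $\mu\in(\lambda,1)$ and a tolerance $\kappa\ge1$. Set $\hat x_0=\bar x_0$. At time $k\ge1$, put $s=\max\{k-N,0\}$ and consider
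$$
\begin{aligned}
\min_{\mathbf z,a}\quad&\Psi_k(\mathbf z,a)=\mu^{k-s}\Lambda_s(a)+\sum_{j=s}^{k-1}\mu^{k-1-j}|r_j(z_j,z_{j+1},a)|^2+\chi|y_k-h(z_k,u_k,a)|^2\\
\text{s.t.}\quad&z_s=\hat x_s,\qquad z_{s+1},\dots,z_k\in\mathcal X,\qquad a\in\mathcal A.
\end{aligned} \tag{6}
$$
Take any feasible $(\hat{\mathbf z},\hat\alpha_k)$ whose cost is at most $\kappa$ times the minimum, and set $\hat x_k=\hat z_k$.

The arrival cost measures how well $a$ explains earlier state estimates:
$$
\Lambda_s(a)=\mu^s|a-\bar\alpha_0|^2+\sum_{j\in S_s}\mu^{s-1-j}\ell_j(a),\qquad \ell_j(a)=|r_j(\hat x_j,\hat x_{j+1},a)|^2, \tag{7}
$$
where $S_s\subset\{0,\dots,s-1\}$. There are two ways to store it in fixed size.

*Matrix update.* For a polytopic model, keep every index. Then $\Lambda_s(a)=a^\top\Pi_sa$ on the simplex, where
$$
\Pi_0=(I-\bar\alpha_0\mathbf 1^\top)^\top(I-\bar\alpha_0\mathbf 1^\top),\qquad \Pi_{s+1}=\mu\Pi_s+R_s^\top R_s, \tag{8}
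$$
and the $i$th column of $R_s$ is $(\hat x_{s+1},y_s)-g_i(\hat x_s,u_s)$. In this case set $M=1$.

*Stack update.* Under Assumption 1, start from $S_0=\emptyset$ and form $S_s^-=S_{s-1}\cup\{s-1\}$. If $s$ is not a multiple of a period $T$, let $S_s=S_s^-$. Otherwise prune $S_s^-$ to a subset $S_s$ of at most $K$ indices such that
$$
\mu^{s-1-j}\ell_j(a)\le C_0\sum_{i\in S_s}\mu^{s-1-i}\ell_i(a)\qquad(j\in S_s^-,\ a\in\mathcal A). \tag{9}
$$
Theorem 1 supplies constants $K,C_0\ge1$, independent of $T$, for which this is always possible. Set $M=C_0(K+T)$, with $T$ so large that $M\lambda^T\le\mu^T$. The stack never holds more than $K+T$ samples.

### 2.3 Dual estimation formulation

A polytope of linear time-invariant models has
$$
f(x,u,a)=A(a)x+B(a)u,\qquad h(x,u,a)=C(a)x, \tag{10}
$$
with matrices linear in $a$.

**Assumption 2.** The model is polytopic of the form (10), $0\in\operatorname{int}\mathcal X$, and $\mathcal U$ is convex with $0\in\mathcal U$.

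The polytopic model of Deniz et al. is the case $\mathcal U=\{0\}$.

Suppose every pair $(A(a),C(a))$ is detectable. Choose a continuous gain $\Gamma(a)$ that makes $\Phi(a)=A(a)-\Gamma(a)C(a)$ Schur stable, such as the stationary Kalman predictor gain for unit covariances. Consider the observer
$$
z_{j+1}=\Phi(a)z_j+B(a)u_j+\Gamma(a)y_j,\qquad \nu_j=y_j-C(a)z_j. \tag{11}
$$
Write $\det(\zeta I-\Phi(a))=\sum_{i=0}^np_i(a)\zeta^i$. By the Cayley–Hamilton theorem, the observer state cancels from the combination
$$
\sum_{i=0}^np_i(a)\nu_{j-n+i}=P(a)\phi_j. \tag{12}
$$
Here $\phi_j$ stacks the data from times $j-n,\dots,j$, and the matrix $P(a)$ so defined is continuous in $a$.

The *dual estimator* starts from $\hat x_0=\bar x_0$ and takes two steps at each time $k\ge1$. Fix any $\mu\in(0,1)$ and put $k'=k-1+\chi$. The parameter step is
$$
\hat\alpha_k\in\arg\min_{a\in\mathcal A}\Psi_k^\alpha(a),\qquad \Psi_k^\alpha(a)=\mu^k|a-\bar\alpha_0|^2+\sum_{j=n}^{k'}\mu^{k'-j}|P(a)\phi_j|^2. \tag{13}
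$$
The state step runs (11) with $a=\hat\alpha_k$ from $z_s=\hat x_s$, where $s=\max\{k-N,0\}$, and sets $\hat x_k=z_k$.

The sum in (13) equals $\operatorname{tr}(P(a)\Sigma_{k'}P(a)^\top)$, where $\Sigma_j=0$ for $j<n$ and $\Sigma_j=\mu\Sigma_{j-1}+\phi_j\phi_j^\top$ afterwards. The storage is therefore fixed.

## 3 Theoretical properties

We first show that the arrival cost retains enough information. We then prove stability of the two estimators.

### 3.1 Compression of the arrival cost

In the terminology of Feldman et al. (2018), the next result gives a weighted $\mathcal L_\infty$ coreset of bounded size and bounded distortion.

**Theorem 1.** *Let $r(a,p)$ be vector valued and real analytic near a compact set $\mathcal A\times\mathcal P$. There are $K,C_0\ge1$ with the following property. For every finite family $F_j=\sigma_jr(\cdot,p_j)$, $j\in I$, with $\sigma_j\in\mathbb R$ and $p_j\in\mathcal P$, there is $S\subset I$ with $|S|\le K$ such that*
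$$
|F_j(a)|^2\le C_0\sum_{i\in S}|F_i(a)|^2\qquad(j\in I,\ a\in\mathcal A).
$$

**Proof.** We work first with analytic germs at $0\in\mathbb R^m$. A *compact family* is a set of germs $\{F(\cdot,p):p\in\mathcal P\}$, where $\mathcal P$ is any compact subset of a Euclidean space and $F$ is analytic near $\{0\}\times\mathcal P$. Call a set *tame* if it is contained in a compact family.

Finite unions of compact families are compact families, by taking disjoint unions of parameter sets. Tameness is also preserved by sums, products, bounded scalar multiples, passage to components and fixed linear coordinate changes. The members of a tame set are analytic and uniformly bounded on a common ball.

We prove the following statement by induction.

> $H(m,l)$. For each tame set $\mathcal F$ of $\mathbb R^l$-valued germs in $m$ variables, there are an integer $K$ and a tame set $\mathcal Q$ of scalar germs as follows. Every finite family $(F_j)$ in $\mathbb R\mathcal F$ has an index set $S$ with $|S|\le K$ such that $F_j=\sum_{i\in S}Q_{ji}F_i$ for all $j$, with $Q_{ji}\in\mathcal Q$.

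For $H(0,1)$, select the number of largest modulus and take $\mathcal Q=[-1,1]$.

*Step 1: $H(m,1)$ and $H(m,l-1)$ imply $H(m,l)$.* Apply $H(m,1)$ to the first components. Then $R_j=F_j-\sum_{i\in S}Q_{ji}F_i$ has first component zero. Factoring out the scalar weight of largest modulus shows that $R_j\in\mathbb R\mathcal F'$ for a tame set $\mathcal F'$ independent of the chosen family. By $H(m,l-1)$, we have $R_j=\sum_{i\in S'}Q'_{ji}R_i$. Substitution gives the claim with $S\cup S'$.

*Step 2: every compact family of scalar germs lies in $\mathbb R\mathcal F^*$ for a compact family $\mathcal F^*$ that omits the zero germ.* We use a finiteness lemma of Denef and van den Dries (1988) and include its proof.

Fix $p^0\in\mathcal P$ and expand $F(a,p)=\sum_\iota b_\iota(p)a^\iota$. The germs at $(0,p^0)$ form a Noetherian local ring with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the terms $b_\iota(p)a^\iota$. Since $F\in\mathcal I+\mathfrak m^t$ for all $t$, Krull's intersection theorem gives $F\in\mathcal I$.

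For large $t$, the terms with $|\iota|<t$ generate $\mathcal I$, and the Artin–Rees lemma gives $\mathcal I\cap\mathfrak m^t\subset\mathfrak m\mathcal I$. Hence $F-\sum_{|\iota|<t}b_\iota a^\iota\in\mathfrak m\mathcal I$, which means that
$$
F(a,p)=\sum_{|\iota|<t}b_\iota(p)\,a^\iota\,U_\iota(a,p),\qquad U_\iota(0,p^0)=1.
$$
Restrict $p$ to a small closed ball about $p^0$ on which this identity holds and all $U_\iota(0,p)\ne0$. The germs $\sum_{|\iota|<t}\eta_\iota a^\iota U_\iota(a,p)$ with $|\eta|=1$ form a compact family. None is zero, because the monomials of least degree with $\eta_\iota\ne0$ cannot cancel. Finitely many such balls cover $\mathcal P$, which proves Step 2.

*Step 3: $H(m-1,l)$ for all $l$ implies $H(m,1)$.* By Step 2 we may assume that $\mathcal F=\{F(\cdot,p):p\in\mathcal P\}$ omits the zero germ. Fix $p^0\in\mathcal P$. In suitable linear coordinates $a=(a',a_m)$, the function $F(0,a_m,p^0)$ vanishes to a finite order $l\ge0$. For each $p^1\in\mathcal P$, Weierstrass division at $(a,p,p')=(0,p^0,p^1)$ gives analytic germs $Q$ and $B_i$ with
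$$
F(a,p')=Q(a,p,p')F(a,p)+\sum_{i<l}B_i(a',p,p')a_m^i.
$$
This holds for $(p,p')$ in a product of small closed balls. Cover $\mathcal P$ by finitely many of the $p'$-balls and keep the smallest of the corresponding $p$-balls. Then vary $p^0$ and cover $\mathcal P$ by finitely many such $p$-balls. For $p$ in one of them and all $p'\in\mathcal P$, the coordinates and the order $l$ are fixed, and the quotients and the vectors $(B_i)_{i<l}$ lie in fixed tame sets.

Now let $F_j=\sigma_jF(\cdot,p_j)$, numbered so that $|\sigma_1|$ is largest. We may assume $\sigma_1\ne0$. Division by $F(\cdot,p_1)$ gives
$$
R_j:=F_j-\frac{\sigma_j}{\sigma_1}Q_jF_1=\sum_{i<l}\sigma_jB_{j,i}(a')a_m^i.
$$
If $l=0$, take $S=\{1\}$. Otherwise apply $H(m-1,l)$ to the vectors $\sigma_j(B_{j,i})_{i<l}$. This gives $R_j=\sum_{i\in S'}Q'_{ji}(a')R_i$. Since $|\sigma_j/\sigma_1|\le1$, substitution proves $H(m,1)$ with $S=S'\cup\{1\}$. The induction is complete.

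*Step 4.* Apply the result to the germs of $r(\cdot,p)$ at a point of $\mathcal A$. By the identity theorem, the relations $F_j=\sum_{i\in S}Q_{ji}F_i$ hold, with uniformly bounded coefficients, on a ball independent of the chosen family. Cover $\mathcal A$ by finitely many such balls, take the union of the selected sets, and apply the Cauchy–Schwarz inequality. ∎

Taking $p_j=(\hat x_{j+1},y_j,\varphi(\hat x_j,u_j))$ and $\sigma_j^2=\mu^{s-1-j}$ shows that the pruning (9) is always possible.

**Lemma 1.** *Extend a feasible point of (6) by $z_j=\hat x_j$ for $j\le s$. For either update,*
$$
M^{-1}J_k^\lambda(\mathbf z,a)\le\Psi_k(\mathbf z,a)\le J_k^\mu(\mathbf z,a). \tag{14}
$$

**Proof.** The upper bound holds because $\Psi_k$ consists of some of the terms of $J_k^\mu$. For the lower bound it suffices to prove $U_s\le MV_s$, where
$$
U_s=\sum_{j<s}\lambda^{s-1-j}\ell_j,\qquad V_s=\sum_{j\in S_s}\mu^{s-1-j}\ell_j.
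$$
This is clear for the matrix update.

For the stack update it holds at $s=0$. Suppose it holds at a multiple $s$ of $T$, and put $W_t=\sum_{j=s}^{s+t-1}\mu^{s+t-1-j}\ell_j$. Then $U_{s+t}\le M\lambda^tV_s+W_t$. For $t<T$ this is at most $M(\mu^tV_s+W_t)=MV_{s+t}$. For $t=T$ it is at most $\mu^TV_s+W_T$, which is the sum just before pruning. That sum has at most $K+T$ terms, and (9) bounds each by $C_0V_{s+T}$. ∎

### 3.2 Robust stability

For $\rho\in(\mu,1)$, define
$$
\tau=\frac\mu\rho,\qquad L_\mu=1+\frac{L^2}\mu,\qquad b=2+\frac2{1-\rho}\Big(1+\frac{L^2}{1-\tau}\Big).
$$

**Theorem 2.** *For system (1) under Assumption 1, the following are equivalent.*

1. *Some estimator is RES for constant parameters.*
2. *The state is exponentially detectable.*
3. *The estimator (6) is RES for a suitable tuning with finite horizon.*

*More precisely, an estimator with rate $\lambda$ in statement 1 yields (5) with the same $\lambda$. If (5) holds, $\lambda<\mu<\rho<1$, and*
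$$
12\,cM\kappa L_\mu\,\tau^N\le1-\tau, \tag{15}
$$
*then, with $G=8cM\kappa(b+L_\mu)$, the estimator (6) satisfies*
$$
|x_k-\hat x_k|^2\le G\,D_k(\rho)\qquad(k\ge0), \tag{16}
$$
$$
|g(x_j,u_j,\hat\alpha_k)-g(x_j,u_j,\alpha_k)|^2\le(L+3)^2\lambda^{j-k}G\,D_k(\rho)\qquad(0\le j<k). \tag{17}
$$

**Proof.** Statement 3 trivially implies statement 1.

*Statement 1 implies statement 2.* Let an estimator have rate $\lambda$ and constant $G_0$. Take two pairs as in (5), and let $J$ be the sum of their costs.

Suppose first that all their residuals, including the terminal output residuals when $\chi=1$, have norm at most $\delta_0$. Then both pairs are trajectories with the same data. They receive the same estimate, so $|z_k-z_k'|^2\le2G_0J$.

If a terminal residual exceeds $\delta_0$, then $|z_k-z_k'|^2\le\Delta^2\le\Delta^2J/\delta_0^2$.

In the remaining case, let $j<k$ be the last index at which either residual exceeds $\delta_0$. Both pairs are trajectories from time $j+1$ on. Starting the estimator there gives
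$$
|z_k-z_k'|^2\le2G_0\big(2\lambda^{k-1-j}\Delta^2+J\big)\le2G_0\big(1+2\Delta^2/\delta_0^2\big)J,
$$
since $\lambda^{k-1-j}\delta_0^2\le J$. This proves (5).

*Statement 2 implies (16), and hence statement 3.* Write $D_k=D_k(\rho)$ and $E_k=|x_k-\hat x_k|^2$. From (3) and (4),
$$
\rho^{k-j}D_j\le D_k,\qquad \lambda^{k-j}J_j^\lambda(\mathbf z,a)\le J_k^\lambda(\mathbf z,a)\qquad(j\le k). \tag{18}
$$

We first bound the cost of the true states with the parameter held at $\alpha_k$. For $j<k$, the Cauchy–Schwarz inequality gives
$$
|\alpha_k-\alpha_j|^2\le\Big(\sum_{i=j}^{k-1}\rho^{-(k-1-i)}\Big)D_k\le\frac{\rho^{-(k-1-j)}}{1-\rho}D_k.
$$
So the prior term of $J_k^\mu(\mathbf x,\alpha_k)$ is at most $2\rho^k|e_0|^2+2D_k/(1-\rho)$. Its terminal term is $\chi|v_k|^2$, and
$$
|r_j(x_j,x_{j+1},\alpha_k)|^2\le2|d_j|^2+2L^2|\alpha_k-\alpha_j|^2.
$$
Summing gives
$$
J_k^\mu(\mathbf x,\alpha_k)\le bD_k. \tag{19}
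$$

Next, for $k\ge1$, consider the candidate $\tilde{\mathbf z}=(\hat x_0,\dots,\hat x_s,x_{s+1},\dots,x_k)$ with parameter $\alpha_k$. It is feasible for (6). Its $j$th residual differs from that of $\mathbf x$ by at most $L|\tilde z_j-x_j|+|\tilde z_{j+1}-x_{j+1}|$. By (14) and (19),
$$
\Psi_k(\tilde{\mathbf z},\alpha_k)\le3bD_k+3L_\mu\sum_{j=0}^s\mu^{k-j}E_j. \tag{20}
$$

Put $Z_k=c[J_k^\lambda(\mathbf x,\alpha_k)+J_k^\lambda(\hat{\mathbf z},\hat\alpha_k)]$, with $\hat{\mathbf z}$ extended as in Lemma 1. Detectability gives $E_k\le Z_k$. By (14) and the choice of $(\hat{\mathbf z},\hat\alpha_k)$,
$$
J_k^\lambda(\hat{\mathbf z},\hat\alpha_k)\le M\Psi_k(\hat{\mathbf z},\hat\alpha_k)\le M\kappa\Psi_k(\tilde{\mathbf z},\alpha_k).
$$
Since $\mu^kE_0\le D_k$, inequalities (19) and (20) yield
$$
Z_k\le\frac G2D_k+3cM\kappa L_\mu\sum_{j=1}^{k-N}\mu^{k-j}E_j. \tag{21}
$$

We now argue by induction. Clearly $E_0\le GD_0$. If $E_j\le GD_j$ for all $j<k$, then (18) bounds the sum in (21) by $GD_k\tau^N/(1-\tau)$. Condition (15) gives
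$$
E_k\le Z_k\le\tfrac34GD_k. \tag{22}
$$
This proves (16).

*Proof of (17).* Fix $j<k$ and put $\eta=(\lambda^{j-k}Z_k)^{1/2}$. Applying (5) at times $j$ and $j+1$, together with (18), gives $|\hat z_j-x_j|\le\eta$ and $|\hat z_{j+1}-x_{j+1}|\le\eta$. The residuals $r_j(x_j,x_{j+1},\alpha_k)$ and $r_j(\hat z_j,\hat z_{j+1},\hat\alpha_k)$ occur in $Z_k$, so their norms are also at most $\eta$. Therefore
$$
|r_j(x_j,x_{j+1},\alpha_k)-r_j(x_j,x_{j+1},\hat\alpha_k)|\le(L+3)\eta.
$$
The vector on the left is the model error in (17), and $Z_k\le GD_k$. ∎

**Remark 1.** Suppose that, for some $t\le k$ and $\sigma>0$, the true trajectory satisfies
$$
\max_{k-t\le j<k}|g(x_j,u_j,a)-g(x_j,u_j,\alpha_k)|\ge\sigma|a-\alpha_k|\qquad(a\in\mathcal A).
$$
Then (17) gives
$$
|\hat\alpha_k-\alpha_k|^2\le(L+3)^2\sigma^{-2}\lambda^{-t}GD_k.
$$
The estimator need not know $t$ or $\sigma$, and $t$ may exceed the horizon. Thus a single tuning gives exponential stability of the state without excitation, and of the parameter under persistent excitation. For the present class of systems, this answers the question of Muntwiler et al. (2023a) at the level of stability guarantees.

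**Remark 2.** The gain $G$ does not depend on $N$. The rate $\rho$ can be taken arbitrarily close to that of any RES estimator, including one with unlimited memory.

Problem (6) is nonconvex in general. In an important case it can be replaced by finitely many convex problems. Suppose that

- the model is polytopic, with $g_i(x,u)=H_i(u)x+g_i^0(u)$ and $H_i$ continuous;
- $\mathcal X$ is convex;
- either $\chi=0$, or all vertices have the same output matrix.

Put $H(u,a)=\sum_ia_iH_i(u)$. Cover $\mathcal A$ by finitely many polytopes $\mathcal A_l\subset\mathcal A$, with points $a^{(l)}$ such that $|H(u,a)-H(u,a^{(l)})|\le\delta$ on $\mathcal U\times\mathcal A_l$. Use the matrix update, and define $\Psi_k^l$ by replacing each window term $|r_j|^2$ in (6) with
$$
2\big|(z_{j+1},y_j)-g(\hat x_j,u_j,a)-H(u_j,a^{(l)})(z_j-\hat x_j)\big|^2+2\delta^2|z_j-\hat x_j|^2.
$$
Each $\Psi_k^l$ is a convex quadratic in $(\mathbf z,a)$.

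**Corollary 1.** *In this setting, let (5) hold and $\lambda<\mu<\rho<1$. Minimize each $\Psi_k^l$ under the constraints of (6) with $a\in\mathcal A_l$, and keep the solution of least value. If $24c\delta^2\le\rho-\mu$ and (15) holds with $M=1$ and $\kappa=4$, then (16) and (17) hold.*

**Proof.** On $\mathcal A_l$, the linearized residual differs from $r_j$ by at most $\delta|z_j-\hat x_j|$. Hence
$$
\Psi_k\le\Psi_k^l\le4\Psi_k+6\delta^2\sum_{j=s+1}^{k-1}\mu^{k-1-j}|z_j-\hat x_j|^2.
$$
Comparing with $(\tilde{\mathbf z},\alpha_k)$ in a cell that contains $\alpha_k$ gives
$$
\Psi_k(\hat{\mathbf z},\hat\alpha_k)\le4\Psi_k(\tilde{\mathbf z},\alpha_k)+6\delta^2\sum_{j<k}\mu^{k-1-j}E_j.
$$
In the induction, the last term adds at most $6c\delta^2GD_k/(\rho-\mu)\le GD_k/4$ to (22). Thus $Z_k\le GD_k$, which is all that (16) and (17) require. ∎

The cells are fixed once and cause no offset, although their number can be exponential in $q$. Related constructions are the observer banks of Chong et al. (2015) and, for known models, the iterated pseudo-linear MHE of Kamaldar (2026).

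### 3.3 Stability of the dual estimator

**Theorem 3.** *Let Assumption 2 hold, and suppose that some estimator is RAS for constant parameters. Then every pair $(A(a),C(a))$ is detectable. For every $\mu\in(0,1)$ and every $N\ge1$ with $\max_{a\in\mathcal A}|\Phi(a)^N|\le1/2$, the dual estimator is RAS, and $x_k-\hat x_k\to0$ whenever $d_k\to0$. All sufficiently large $N$ satisfy this condition.*

**Proof.** Let $\beta$ and $\gamma$ belong to the assumed estimator.

*Step 1: detectability of each model.* Suppose $A(a)\xi=\zeta\xi$ and $C(a)\xi=0$, with $\xi\ne0$ and $|\zeta|\ge1$. Scale the complex vector $\xi$ so that $\operatorname{Re}\xi\ne0$ and $\mathcal X$ contains the ball of radius $|\xi|$. For any $k$, the sequence $x_j=\operatorname{Re}(\zeta^{j-k}\xi)$, $0\le j\le k$, is a disturbance-free trajectory with zero input and output. Comparing it with the zero trajectory gives $|\operatorname{Re}\xi|\le2\beta(\Delta,k)\to0$, a contradiction.

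The dual estimator is therefore defined. By compactness, there are $c_0$ and $\lambda_0\in(0,1)$ with $|\Phi(a)^j|\le c_0\lambda_0^j$ for all $a$ and $j$. We choose them so that the same bound holds for the companion matrices of the characteristic polynomials of $\Phi(a)$.

*Step 2: the parameter cost.* Fix $\rho\in(\mu,1)$ and write $D_k=D_k(\rho)$. For any $a$, put $(w_j',v_j')=r_j(x_j,x_{j+1},a)$. The observer (11) satisfies
$$
x_{j+1}-z_{j+1}=\Phi(a)(x_j-z_j)+w_j'-\Gamma(a)v_j',\qquad \nu_j=C(a)(x_j-z_j)+v_j'. \tag{23}
$$
Take $a=\alpha_k$ and start at $z_{j-n}=x_{j-n}$. By (12) and (23), $P(\alpha_k)\phi_j$ is a linear combination of $w'_{j-n},\dots,w'_{j-1}$ and $v'_{j-n},\dots,v'_j$ with bounded coefficients. Inequality (19) used only the Lipschitz property, so
$$
\Psi_k^\alpha(\hat\alpha_k)\le\Psi_k^\alpha(\alpha_k)=O\big(J_k^\mu(\mathbf x,\alpha_k)\big)=O(D_k). \tag{24}
$$

*Step 3: the error created in one window.* Run (11) with $a=\hat\alpha_k$ from the true state $z_s=x_s$, and put $\theta_k=z_k-x_k$. We claim that there is $\pi\in\mathcal K$, independent of the time, priors and trajectory, such that
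$$
|\theta_k|\le\pi(D_k). \tag{25}
$$
Since $\theta_k=O(1)$, it suffices to show that $\theta_k\to0$ uniformly as $D_k\to0$. Fix an integer $m\ge\max\{N,n\}$.

If $k<3m$, then (24) gives $|\hat\alpha_k-\bar\alpha_0|=O_m(\sqrt{D_k})$. The same bound holds for $e_0$ and for all $d_j$ with $j<k$. It therefore holds for the residuals $r_j(x_j,x_{j+1},\hat\alpha_k)$, and by (23) for $\theta_k$.

If $k\ge3m$, let $(\mathbf z',\boldsymbol\nu')$ solve (11) with $a=\hat\alpha_k$ and $z'_{k-3m}=0$. The data are bounded and $\Phi$ is uniformly stable, so $\mathbf z'$ and $\boldsymbol\nu'$ are $O(1)$, independently of $m$. By (12) and (24),
$$
\sum_{i=0}^np_i(\hat\alpha_k)\nu'_{j-n+i}=O_m(\sqrt{D_k})\qquad(k-3m+n\le j\le k').
$$
This recursion is uniformly exponentially stable. Hence
$$
|\nu'_j|=O(\lambda_0^m)+O_m(\sqrt{D_k})\qquad(k-2m\le j\le k').
$$

On the interval from $k-2m$ to $k$, we now have two solutions of the linear model with the same inputs and outputs. The solution $\mathbf z'$ has constant parameter $\hat\alpha_k$ and disturbances $(\Gamma(\hat\alpha_k)\nu_j',\nu_j')$. The solution $\mathbf x$ has constant parameter $\alpha_k$ and, by (19), disturbances of size $O_m(\sqrt{D_k})$.

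Multiply states, inputs, outputs and disturbances by a fixed $\vartheta\in(0,1]$, independent of $m$, so small that both state sequences lie in $\mathcal X$. The scaled inputs lie in $\mathcal U$ by Assumption 2. For large $m$ and small $D_k$ the disturbances are below $\delta_0$, so both scaled solutions are trajectories. Applying the assumed estimator from time $k-2m$ gives
$$
\vartheta|z_j'-x_j|\le2\beta(\Delta,m)+2\gamma\big(O(\lambda_0^m)+O_m(\sqrt{D_k})\big)\qquad(k-m\le j\le k).
$$
By linearity,
$$
\theta_k=(z_k'-x_k)-\Phi(\hat\alpha_k)^N(z'_{k-N}-x_{k-N}).
$$
Taking first $m$ large and then $D_k$ small makes $\theta_k$ arbitrarily small in both cases. This proves (25).

*Step 4: propagation.* The state step gives
$$
\hat x_k-x_k=\Phi(\hat\alpha_k)^{k-s}(\hat x_s-x_s)+\theta_k.
$$
For $k\ge1$, put $l=\lceil k/N\rceil-1$. Iteration yields
$$
|\hat x_k-x_k|\le c_02^{-l}|e_0|+\sum_{i=0}^l2^{-i}\pi(D_{k-iN}). \tag{26}
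$$
For $j\le k$ we have $D_j\le\rho^j|e_0|^2+2\|\mathbf d\|_k^2/(1-\rho)$. Splitting the sum in (26) at $i=k/(2N)$ bounds it by
$$
2\pi\big(2\rho^{k/2}|e_0|^2\big)+2^{1-k/(2N)}\pi\big(2|e_0|^2\big)+2\pi\Big(\frac{4\|\mathbf d\|_k^2}{1-\rho}\Big).
$$
This proves RAS. If $d_k\to0$, then $D_k\to0$, and the right side of (26) tends to zero by dominated convergence. ∎

## 4 Examples

### 4.1 Unknown linear systems

Take two vertices with weights $a$ and $1-a$, and let $\mathcal X=\mathcal U=[-1,1]$.

*i-IOSS of the true model is insufficient.* For $x^+=x$ and $y=(1+a)x$, every model in the polytope is observable, and hence i-IOSS with linear gains. However, $(x,a)=(1,0)$ and $(x,a)=(1/2,1)$ both give $y\equiv1$. No estimator converges on both trajectories. The main theorem of Deniz et al. therefore needs a hypothesis that compares different models. The hypothesis of Theorem 3 is the weakest possible.

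*Theorem 3 covers systems that admit no RES estimator.* Let $x^+=au$, $y=ax$ and $\chi=1$. For constant $a$ and $k\ge1$, the estimate $\operatorname{sign}(u_{k-1})\sqrt{|u_{k-1}y_k|}$ has error at most $|w_{k-1}|+\sqrt{|w_{k-1}|+|v_k|}$. Thus Theorem 3 applies.

Now take $u\equiv1$ and $a$ small. The disturbance-free trajectory $x\equiv a$ has the same data as the trajectory with parameter $0$, state $0$ and $v\equiv a^2$. An RES estimator would force $a=O(a^2)$, so none exists.

### 4.2 A smooth nonlinear system

A real number can encode an entire history, so we compare memory requirements in bits. A *$B$-bit estimator* has a memory with at most $2^B$ values. It updates this memory from each sample $(u_j,y_j)$ and reads its estimate from the memory. Both maps are arbitrary and may depend on the time and the priors.

The estimator has *accuracy $\epsilon$* if there is a time after which its error is at most $\epsilon$ on every trajectory with $\mathbf d=0$. Let $\mathcal B(\epsilon)$ be the least number of bits that permits this.

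**Theorem 4.** *Suppose the state of (1) is exponentially detectable. As $\epsilon\to0$:*

1. *Under Assumption 1, $\mathcal B(\epsilon)=O(\log(1/\epsilon))$.*
2. *In general, $\mathcal B(\epsilon)=O(\log^2(1/\epsilon))$.*
3. *There is such a system with $C^\infty$ maps, two states and two parameters for which $\mathcal B(\epsilon)=\Omega(\log^2(1/\epsilon))$. For this system, no estimator whose memory is a vector of fixed dimension, depending continuously on past data, is RAS.*

**Proof.** *Part 1.* Run (6) with the stack update, tuned as in Theorem 2. Round the data and each new state estimate to $\epsilon$-nets of $\mathcal U$, $\mathcal Y$ and $\mathcal X$. After each pruning, delete the entries whose weight $\mu^{s-1-j}$ is below $\epsilon^2$. The memory then holds boundedly many net points and boundedly many ages of size $O(\log(1/\epsilon))$. It takes $O(\log(1/\epsilon))$ bits.

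Each deletion lowers $V_s$ by $O(\epsilon^2)$. In the proof of Lemma 1, an additive loss is multiplied by $\lambda^T$ from one pruning to the next. So (14) holds up to an additive $O(\epsilon^2)$.

Rounding the data changes the right side of (19) to $2bD_k+O(\epsilon^2)$, and rounding the estimate gives $E_k\le2Z_k+2\epsilon^2$. The derivation of (21) therefore yields
$$
E_k\le O(D_k+\epsilon^2)+6cM\kappa L_\mu\sum_{j=1}^{k-N}\mu^{k-j}E_j.
$$
By (15), the same induction with $D_k+\epsilon^2$ in place of $D_k$ gives $E_k=O(D_k+\epsilon^2)$. When $\mathbf d=0$, we have $D_k\le\rho^k\Delta^2$. Rescaling $\epsilon$ proves Part 1.

*Part 2.* Store the rounded data of the last $m$ steps and minimize (4) over this window, with any fixed priors. The true trajectory has cost $O(\lambda^m+\epsilon^2)$. By (5), the squared error is of the same order. Take $m$ of order $\log(1/\epsilon)$.

*Part 3: the system.* Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\psi\le1$ and $\psi(0)=1$. For $j\ge1$, put $\psi_j(\xi)=\psi(1/\xi-j)$ if $\xi>0$, and $\psi_j(\xi)=0$ otherwise. These functions have disjoint supports. Their derivatives of each order grow polynomially in $j$, and $|\psi_j'|=O(j^2)$. Hence the functions
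$$
\Theta(\xi,\eta)=\sum_{t\ge1}4^{-t}\psi_t(\xi)\sum_{j=1}^t\psi_j(\eta),\qquad \Xi(\xi,\eta)=\sum_{j\ge1}2^{-j}\psi_j(\xi)\psi_j(\eta)
$$
are smooth.

Take the state $(\xi,\zeta)\in[0,1]^2$, the parameter $(a_1,a_2)\in[0,1]^2$ and the input $(u^{\rm r},u^{\rm q},u^{\rm p})\in\{0,1\}^2\times[0,1]$. Define $f$ and $h$ by
$$
\xi^+=u^{\rm r}+(1-u^{\rm r})\frac\xi{1+\xi},\qquad \zeta^+=u^{\rm q}a_1\Theta(\xi,a_2),\qquad y=\big(\xi,\ u^{\rm q}a_2,\ (a_1-u^{\rm p})\,\Xi(\xi,a_2)\big).
$$
The variable $1/\xi$ counts the steps since the last reset. The three inputs reset this clock, query the parameter and probe it.

*Detectability.* Take two pairs as in (5), and let $\varrho_i$ be the sum of the norms of their $i$th residuals. We bound their distance at time $k+1$.

The first output gives $|\xi_i-\xi_i'|\le\varrho_i$ for $i\le k$, and so $|\xi_{k+1}-\xi'_{k+1}|=O(\varrho_k)$. If $u_k^{\rm q}=0$, then $|\zeta_{k+1}-\zeta'_{k+1}|\le\varrho_k$. If $u_k^{\rm q}=1$, the second output gives $|a_2-a_2'|\le\varrho_k$, and so
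$$
|\zeta_{k+1}-\zeta'_{k+1}|\le O(\varrho_k)+X,\qquad X=\Theta(\xi_k,a_2)|a_1-a_1'|.
$$
If $X\ne0$, then $X=4^{-t}\psi_t(\xi_k)\psi_j(a_2)|a_1-a_1'|$ for a unique pair $j\le t$. When $t>k$, this gives $X\le4^{-k-1}|a-a'|$.

When $t\le k$, put $i=k-t+j$. For $l\ge1$ we have $\psi_{l+1}(\xi/(1+\xi))=\psi_l(\xi)$ and $\psi_{l+1}(1)=0$. Following the clock backwards gives
$$
\psi_t(\xi_k)\le\psi_j(\xi_i)+O(t^2)\sum_{l=i}^{k-1}\varrho_l.
$$
The third output at time $i$, together with the bounds on $\xi_i-\xi_i'$ and $a_2-a_2'$, gives
$$
2^{-j}\psi_j(\xi_i)\psi_j(a_2)|a_1-a_1'|=O(\varrho_i+\varrho_k).
$$
Consequently $X=O(2^{-t})\sum_{l=i}^k\varrho_l$. Since $k-i<t$, in every case
$$
|z_{k+1}-z'_{k+1}|=O\Big(2^{-k-1}|a-a'|+\sum_{l\le k}2^{-(k-l)}\varrho_l\Big).
$$
The Cauchy–Schwarz inequality now gives (5) with $\lambda=1/2$, for either value of $\chi$.

*The lower bound.* Fix the priors, any time $k_0$ and an integer $t\ge2$. For $p\in[0,1]^{t-1}$ and $1\le j<t$, consider the disturbance-free trajectory with $x_0=0$ and parameter $(p_j,1/j)$. Let all inputs be zero, except that

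- $u^{\rm r}=1$ at time $k_0$;
- $u^{\rm p}=p_i$ at time $k_0+i$, for $1\le i<t$;
- $u^{\rm q}=1$ at time $k_0+t$.

Then $\xi_{k_0+i}=1/i$ for $i\ge1$, and the third output vanishes identically. The data before time $k_0+t$ depend only on $p$, and the data from that time on depend only on $j$. Moreover,
$$
\zeta_{k_0+t+1}=4^{-t}p_j.
$$
Suppose $p$ and $p'$ leave the same memory before the sample at time $k_0+t$. For every $j$, they then give the same estimate at time $k_0+t+1$. One of these trajectories therefore has error at least $\frac12\,4^{-t}\max_j|p_j-p_j'|$.

If the accuracy is $\epsilon<\frac12\,8^{-t}$ and $k_0$ is large, all points $p$ of the grid with spacing $2^{-t}$ must leave different memories. Hence $\mathcal B(\epsilon)\ge t(t-1)$, which proves the lower bound.

Finally, suppose the memory lies in $\mathbb R^m$ and depends continuously on the data. Take $t=m+2$. The Borsuk–Ulam theorem gives antipodal points of the boundary of $[0,1]^{m+1}$ that leave the same memory. The worst-case disturbance-free error is then at least $\frac12\,4^{-m-2}$ at arbitrarily late times, which excludes RAS. ∎

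## 5 Conclusions

For Lipschitz systems on compact sets with additive disturbances and analytic parameter dependence, a fixed horizon and a fixed-size arrival cost achieve robust exponential stability whenever any estimator does. For linear polytopes satisfying Assumption 2, the same holds for robust asymptotic stability. Neither result has an offset or an excitation hypothesis. With merely smooth parameter dependence, the memory needed for a given accuracy can be of strictly larger order.

Three limitations remain. The constants of Theorem 1 are not explicit, although the polytopic update (8) does not need them. Outside Corollary 1, the estimators require global optimization, exactly in (13) and up to a fixed factor in (6). Nonlinear vertices with only nonexponential detectability are not covered.
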